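# AUDITING TIES: THE EXACT REGRET CONSTANT OF EVERY TWO-SIDED MATCHING MARKET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the optimal coefficient of $\log T$ in the regret of every two-sided Gaussian matching market with unknown preferences, including markets with exact ties. We optimize over policies that have a gap-dependent guarantee of the usual form: at most $T^{o(1)}\Delta_{\min}^{-p}$ expected lossy rounds on every market. For each $p\ge2$, the optimal coefficient $C_p(\nu)$ is the value of an explicit finite-dimensional program, and one policy attains it at all markets $\nu$ simultaneously. The result covers aggregate stable regret, the number of unstable rounds and player-optimal regret.

At ties, the answer is not the Graves–Lai constant. It depends on $p$, and on six-player markets it exceeds the Graves–Lai value by an unbounded factor, for all $p$ at once. The reason is that a tie can be monitored but never confirmed, and the matchings used to monitor it must be verified in turn. This leads to *closed families*, a set-valued form of super-stability that exists in every market. An ordinal objective is learnable with polynomial gap dependence if and only if it always has a closed family.

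## 1 INTRODUCTION

A matching platform learns preferences only by forming matches, and a match formed for the sake of learning can hurt other participants (Liu et al., 2020). Anonymous (2026) asks how much of this loss is unavoidable when both sides are unknown and ties are allowed. That paper answers for classes of markets. With $N$ players, $K$ arms and margin at least $h$, the worst-case coefficient of $\log T$ has order

$$\Psi(h)=\frac{N^2}{h^2}+\frac{N(K-N)}{h}.$$

The margin is the certificate margin $\Delta$ when this is positive, and the preservation margin $\Delta_{\rm pres}$ otherwise. We ask *what the unavoidable loss is in each individual market, and which objectives can be learned under ties at all*.

The standard route to an instance-wise answer is the program of Graves & Lai (1997). It chooses a matching to exploit and buys enough information to exclude every fixed market in which that matching is bad. At a tie, this accounting misses a cost.

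Suppose the stability of $M$ rests on a participant being indifferent between her partner and a challenger. No finite sample confirms the indifference. A policy that plays $M$ for $T$ rounds, and may err only $\Delta_{\min}^{-p}$ times, must detect gaps as small as $T^{-1/p}$. It must therefore sample the challenging pair about $T^{2/p}$ times. This is affordable only inside another zero-loss matching $M'$. But $M'$ is now played polynomially often, so it needs its own verification, at a cost of order $\log T$. Its ties must also be monitored, and so on. We show that this cascade determines the exact constant.

**Contributions.**

- **The exact constant.** Lower and upper bounds match at every market, with one policy for each $p$ (Theorems 1 and 3).
- **A separation from Graves–Lai.** On explicit markets, every policy with polynomial gap dependence pays $\Omega(h^{-2})\log T$, although some consistent policy pays $O(1)\log T$ (Theorem 2).
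- **A classification of objectives.** Closed families are necessary and sufficient for polynomial gap dependence (Corollary 1). Weak stability and player-optimality pass this test, while Pareto-stability fails it.
- **A closed form.** For unstable rounds, the constant is a min–max load on participants (Theorem 4). It yields one margin $\Gamma\ge\max\{\Delta,\Delta_{\rm pres}\}$ that governs every individual market.

## 2 RELATED WORK

**Matching bandits and ties.** Kong et al. (2025) obtain $O(NK\log T/\Delta_{\min}^2)$ pessimal regret under indifference, and Lin et al. (2025) study approximate optimal shares. Our model and aggregate regret come from Anonymous (2026), as does the core–tail schedule used in Corollary 2. That paper also proves a barrier to combining tie-safety with player-optimal and arm-pessimal regret.

**Instance-dependent constants.** Basu (2025) gives an instance-dependent lower bound on unstable rounds in strict markets and leaves tightness open. Xu et al. (2026) obtain exact constants when arms share a known priority order and players have strict preferences with distinct top choices. They leave two-sided uncertainty open. Pairwise quotas and their scheduling by matchings, which we use in Theorem 4, appear in these two works; see also Athanasopoulos et al. (2026).

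**Techniques.** The change of measure goes back to Lai & Robbins (1985). Estimating, verifying and falling back is a standard design (Lattimore & Szepesvári, 2017; Dong & Ma, 2023). Degenne & Koolen (2019) treat multiple correct answers in pure exploration. Garivier et al. (2019) use uniform gap-dependent guarantees to obtain finite-time lower bounds; here such guarantees change the leading term. The effect resembles superefficiency in estimation (Le Cam, 1953). Closed families extend super-stable matchings (Irving, 1994) in the spirit of the set-valued solutions of Basu & Weibull (1991). That demoting unused pairs helps the proposing side is familiar from school choice (Erdil & Ergin, 2008; Kesten, 2010).

Table 1: Lower bounds and their tightness.

| Work | Setting | Guarantee |
|---|---|---|
| Basu (2025) | Two-sided; strict | Instance-wise, not matched |
| Xu et al. (2026) | Known common priority; strict; distinct top choices | Exact constant |
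| Anonymous (2026) | Two-sided; ties | Class-wise order |
| **This paper** | **Two-sided; ties** | **Exact constant at every market, for each $p$** |

## 3 SETTING

There are $N$ players and $K\ge N$ arms. An *edge* is a player–arm pair. The set $\mathcal M$ of matchings consists of the injections from players to arms, viewed as sets of edges. A market $\nu\in(0,1)^{2NK}$ gives each endpoint $v$ of each edge $e$ a mean $\nu_v(e)$, and $\nu(e)\in\mathbb R^2$ collects the two means. Write $\nu_v(M)$ for the mean of $v$ under $M$, with value $0$ for an unmatched arm.

In round $t$ a policy plays $M_t\in\mathcal M$. It observes both means of every played edge, with independent standard Gaussian noise. Policies know $N,K,T$ and may randomize. Put $\ell=\log T$.

The *profile* $\sigma(\nu)$ is the list of the participants' weak preference orders. Let $\Theta_\sigma$ be the set of markets with profile $\sigma$, and let $\overline\Theta_\sigma\subseteq[0,1]^{2NK}$ be its closure. A profile $\sigma$ *refines* $\sigma_0$ if it keeps every strict comparison of $\sigma_0$. Thus $\sigma$ refines $\sigma(\nu)$ exactly when $\nu\in\overline\Theta_\sigma$. A *tie-breaking* is a strict refinement.

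A *tie* of $\sigma_0$ is a pair of distinct edges between which a common endpoint is indifferent. Another profile *breaks* the tie if that endpoint is no longer indifferent. The gap $\Delta_{\min}(\nu)$ is the smallest positive difference between two means of one participant, or $1$ if there is none.

**Losses.** An edge *blocks* $M$ if both endpoints strictly prefer it to their assignments. A matching is *stable* if no edge blocks it; this is weak stability. Let $\beta_i$ be the lowest mean of player $i$ over stable matchings. For a strict profile $\tau$, let $\mathrm{DA}(\tau)$ be the outcome of player-proposing deferred acceptance. It is stable, and every player weakly prefers it to every stable matching of $\tau$ (Gale & Shapley, 1962).

An *ordinal loss* is a function $r(M,\nu)\in[0,N]$ that is continuous in $\nu$ on each $\Theta_\sigma$, and whose zero set $Z(\sigma)=\{M:r(M,\nu)=0\}$ is nonempty and depends only on $\sigma=\sigma(\nu)$. Our examples are

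$$r^{\Sigma}=\sum_i\big(\beta_i-\nu_i(M)\big)_+,\qquad r^{01}=\mathbf 1\{M\text{ is unstable}\},\qquad r^{\rm po}=\min_\tau\sum_i\big(\nu_i(\mathrm{DA}(\tau))-\nu_i(M)\big)_+,$$

where $\tau$ ranges over tie-breakings of $\sigma(\nu)$. The first is the loss of Anonymous (2026), and the second is that of Basu (2025). The third is aggregate player-optimal regret on strict markets.

Let $R_T=\sum_t r(M_t,\nu)$. Let $L_T$ count the *lossy* rounds, those with $r(M_t,\nu)>0$.

**Definition 1 (Regular policy).** *For $p\ge2$, a policy is $p$-regular if $\sup_\nu\Delta_{\min}(\nu)^p\,\mathbb E_\nu L_T\le T^{o(1)}$. It is regular if it is $p$-regular for some $p$.*

In all three examples a positive loss is at least $\Delta_{\min}$. Hence a policy is regular exactly when its regret is at most $T^{o(1)}$ times a fixed power of $1/\Delta_{\min}$. The policy ACTL of Anonymous (2026) is regular, by Eq. (4) of that paper.

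For $F\subseteq\mathcal M$, let $E(F)$ be the set of edges used by members of $F$.

**Definition 2 (Closed family).** *A nonempty $F\subseteq\mathcal M$ is closed for $\sigma_0$ if $F\subseteq Z(\sigma)$ for every refinement $\sigma$ of $\sigma_0$ that breaks no tie between two edges of $E(F)$.*

Playing a closed family observes every tie on which its own safety depends. For stability the condition has a simple form. Call $e\notin M$ *tight* for a stable matching $M$ if both endpoints weakly prefer $e$ to their assignments.

**Proposition 1.** *For $r^{01}$, a nonempty family is closed if and only if its members are stable and all their tight edges lie in $E(F)$.*

A closed singleton is thus a super-stable matching. Such a matching need not exist, but a closed family does.

**Proposition 2.** *For each of $r^\Sigma$, $r^{01}$ and $r^{\rm po}$, every profile has a closed family.*

**Plans.** A *plan* is a pair $\gamma\in[0,1]^{\mathcal M}$, $\eta\in[0,\infty]^{\mathcal M}$ with $\max_M\gamma_M=1$. It prescribes $\eta_M\log T$ verification plays of $M$, followed by about $T^{\gamma_M}$ further plays. With the conventions $0\cdot\infty=0$ and $\max\emptyset=0$, put

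$$\gamma(e)=\max_{M\ni e}\gamma_M,\qquad \eta(e)=\sum_{M\ni e}\eta_M,\qquad \|z\|_\eta^2=\sum_e\eta(e)\|z(e)\|^2 .$$

Given a market $\nu$ and a plan, define for every profile $\sigma$

$$\begin{aligned}
\alpha(\sigma)&=\max\{\gamma_M:\ M\notin Z(\sigma)\},\\
\theta(\sigma)&=\max\big\{\min(\gamma(e),\gamma(f)):\ \{e,f\}\text{ is a tie of }\sigma(\nu)\text{ broken by }\sigma\big\},\\
I(\sigma)&=\min_{\lambda\in\overline\Theta_\sigma}\tfrac12\|\lambda-\nu\|_\eta^2 .
\end{aligned}$$

The minimum exists by compactness and lower semicontinuity.

**Definition 3 (Audit constant).** *A plan is feasible at $\nu$ if*

$$\alpha(\sigma)\le\frac p2\,\theta(\sigma)+I(\sigma)\qquad\text{for every profile }\sigma. \tag{1}$$

*Its cost is $\sum_M\eta_M\,r(M,\nu)$, and $C_p(\nu)$ is the infimum of the costs of feasible plans.*

**Reading (1).** Suppose the true profile is $\sigma$. Verification is fooled with probability about $T^{-I}$, and the plan then makes $T^\alpha$ lossy plays. The broken ties stay hidden only if $\Delta_{\min}\lesssim T^{-\theta/2}$. In that case a $p$-regular policy is allowed $T^{p\theta/2}$ lossy rounds.

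If $F$ is closed for $\sigma(\nu)$, then $\gamma=\mathbf 1_F$ and $\eta\equiv4/\Delta_{\min}^2$ form a feasible plan. Indeed, a refinement has $\theta=1$ or $\alpha=0$, and any other profile has $I\ge1$. So $C_p(\nu)<\infty$. We write $C_p^\Sigma$ and $C_p^{01}$ when the loss matters.

## 4 LOWER BOUND

### 4.1 Every Market

**Theorem 1 (Instance-wise lower bound).** *Fix an ordinal loss and a $p$-regular policy. Then every profile has a closed family, and every market satisfies*

$$\liminf_{T\to\infty}\frac{\mathbb E_\nu R_T}{\log T}\ge C_p(\nu).$$

The proof (Appendix B) records the play counts on both the logarithmic and the polynomial scale, and passes to a limit law. It then uses alternatives that depend on $T$. Rarely sampled edges move by a constant, more heavily sampled edges move by a negative power of $T$, and the most heavily sampled edges stay fixed.

### 4.2 Beyond Graves–Lai

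**Theorem 2 (Separation).** *There are markets $\nu_{h,\zeta}$ with $N=K=6$, for $0<h\le0.1$ and $0\le\zeta\le0.1$, with the following properties for both $r^\Sigma$ and $r^{01}$.*

1. *With universal constants, $C_p(\nu_{h,\zeta})=\Theta\big(1+\frac1{h^2+p\zeta^2}\big)$ for all $p\ge2$.*
2. *For each $(h,\zeta)$, some policy has $O_\nu(\log T)$ expected unstable rounds on every fixed market $\nu$, and its coefficient of $\log T$ at $\nu_{h,\zeta}$ is at most a universal constant.*

By part 2, no lower bound valid for all consistent policies exceeds a universal constant on these markets. This includes the Graves–Lai bound. Yet for $\zeta=0$, every regular policy pays $\Omega(h^{-2})\log T$, whatever its exponent. For $\zeta=h$, the constant has order $1+1/(ph^2)$, so it genuinely varies with $p$. Appendix E gives the construction.

## 5 UPPER BOUND

### 5.1 Plan–Verify–Audit

Assume that every profile has a closed family. Fix one for each profile, with at most $NK$ members. This is possible because a subfamily with the same edges remains closed. Set

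$$m=\lceil\sqrt\ell\,\rceil,\qquad w=1/\lceil\ell^{1/8}\rceil,\qquad u=w^{1/4},\qquad \rho(n)=\sqrt{6\ell/n}.$$

Each stage and each epoch below uses only its own samples.

**Clustering.** Given estimates $x$, sort each participant's entries and cut wherever consecutive entries differ by more than $s$. The blocks are the indifference classes of a profile $\mathrm{Cl}(x,s)$.

**The tie test.** Suppose some matchings have each been played $n$ times. The test for a profile *fails* if one of its ties, between two played edges, has empirical means more than $2\rho(n)$ apart.

**The fallback.** Run epochs $n=1,2,4,\dots$, initially with no guess. If there is no guess, sample every edge $n$ times using $K$ cyclic matchings, and guess $\mathrm{Cl}(x,2\rho(n))$. If there is a guess, play each member of its closed family $n$ times, and discard the guess if its tie test fails.

**Admissible plans.** Write $d(\sigma)=\alpha(\sigma)-\frac p2\theta(\sigma)$. A plan is *admissible* at a market if $\sum_M\eta_M\le1/w$ and

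$$\sqrt{2I(\sigma)}\ge\sqrt{2d(\sigma)}+2u\qquad\text{whenever }d(\sigma)>0. \tag{2}$$

**Algorithm 1: Plan–Verify–Audit (PVA).**

1. **Pilot.** Sample every edge $m$ times. Round the means to the nearest points of $\{w,2w,\dots,1-w\}$, obtaining $y$. Let $\hat\sigma=\mathrm{Cl}(y,4w)$. Replace each entry of $y$ by the least entry in its block, obtaining a market $\hat\nu$ with profile $\hat\sigma$.
2. **Plan.** Among plans admissible at $\hat\nu$, choose one whose cost at $\hat\nu$ is within $w$ of the infimum. If there is none, run the fallback.
3. **Verify.** Play each $M$ exactly $\lceil\eta_M\ell\rceil$ times, obtaining means $x$. If $\|x-\hat\nu\|_\eta>u$, run the fallback.
4. **Audit.** For $n=1,2,4,\dots$, play $n$ times each $M$ with $\gamma_M>0$ and $T^{\gamma_M}\ge n$. If the tie test for $\hat\sigma$ fails, run the fallback.

The fallback is never left, and everything stops at round $T$. Since some $\gamma_M=1$, the audit does not run out of matchings. For given $T$, the estimate $\hat\nu$ takes finitely many values, so step 2 is a fixed finite table. For $T$ below a threshold $T_0(N,K)$ specified in Appendix C, PVA plays arbitrarily.

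### 5.2 Regret Guarantees

**Theorem 3 (Instance-wise upper bound).** *Fix $p\ge2$ and an ordinal loss for which every profile has a closed family. There is $A=A(N,K,p)$ such that PVA satisfies, on every market,*

$$\mathbb E_\nu L_T\le A\Big(\frac{\log(eT)}{\Delta_{\min}(\nu)}\Big)^{p}\ \text{ for all }T,\qquad\quad \lim_{T\to\infty}\frac{\mathbb E_\nu R_T}{\log T}=C_p(\nu).$$

**Proof sketch.** After a correct pilot, only verification contributes at order $\log T$. After an arbitrary pilot there are two cases. If the truth breaks a heavily audited tie, the audit finds it quickly. Otherwise, (2) makes passing verification so unlikely that the expected damage stays within the allowance. Appendix C gives the proof.

### 5.3 Matching the Lower Bound

**Corollary 1 (Classification and exact constant).** *For an ordinal loss, the following are equivalent:*

- *(a) every profile has a closed family;*
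- *(b) a regular policy exists;*
- *(c) some policy has $\mathbb E_\nu L_T=O(NK\log(eT)/\Delta_{\min}^2)$ on all markets, with a universal constant.*

*When they hold,*

$$\min_{p\text{-regular policies}}\ \limsup_{T\to\infty}\frac{\mathbb E_\nu R_T}{\log T}=C_p(\nu),$$

*and one policy attains the minimum at every $\nu$. The infimum over all regular policies is $C_\infty(\nu):=\lim_{p\to\infty}C_p(\nu)$.*

*Proof.* Lemma 2 in Appendix C shows that the fallback alone gives (a)⇒(c). The implication (c)⇒(b) is immediate, and Theorem 1 gives (b)⇒(a). The rest combines Theorems 1 and 3 with the fact that $C_p$ is nonincreasing in $p$. □

**Player-optimality.** By Proposition 2, a single policy can have logarithmic player-optimal regret on strict markets and logarithmic $r^\Sigma$-regret under ties, since $r^\Sigma\le r^{\rm po}$. The arm-side requirement in the barrier of Anonymous (2026, Proposition 4) therefore cannot be dropped.

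**Pareto-stability.** No regular policy learns a stable matching that is Pareto-undominated. Take two players and two arms. Let player 1 prefer $a_1$ to $a_2$, and let every other comparison be a tie. Only $\{(1,a_1),(2,a_2)\}$ qualifies. Slightly raising both means of $(2,a_1)$ blocks this matching, so no closed family exists.

### 5.4 A Closed Form

Let $S$ be the union of all stable matchings. For a stable $M$ and $e\notin M$, put

$$c_M(e)=\max_{v\in e}\big(\nu_v(M)-\nu_v(e)\big),\qquad D_M(e)=\tfrac12\sum_{v\in e}\big(\nu_v(M)-\nu_v(e)\big)_+^2 .$$

The first quantity is the rejection certificate of Anonymous (2026). It vanishes exactly on tight edges, and $c_M(e)^2/2\le D_M(e)\le c_M(e)^2$.

**Theorem 4 (Unstable rounds).** *For every market and $p\ge2$,*

$$C_p^{01}(\nu)=\min_\gamma\ \max_v\sum_{e\ni v,\ e\notin S}\ \max_{M:\gamma_M>0}\frac{\gamma_M}{D_M(e)}. \tag{3}$$

*The minimum is over $\gamma\in[0,1]^{\mathcal M}$, supported on stable matchings, with $\max_M\gamma_M=1$ and*

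$$\gamma(e)\ge\tfrac2p\,\gamma_M\qquad\text{whenever $e$ is tight for }M. \tag{4}$$

Constraint (4) is the cascade described in the introduction. Each step discounts the required information by $2/p$.

Write $Q(M)=\max_v\sum_{e\ni v,\,e\notin S}1/D_M(e)$. A strict market has no tight edges, so its constant is the minimum of $Q$ over stable matchings, for every $p$.

With ties, Proposition 1 shows that the union $F^*$ of all closed families is closed, and

$$C_\infty^{01}(\nu)=\min_{M\in F^*}Q(M).$$

Indeed, (4) makes the support of $\gamma$ closed. Conversely, one may put $1$ on any $M\in F^*$ and $2/p$ on the rest of $F^*$.

Finally, define the *audit margin*

$$\Gamma(\nu)=\max_{F\text{ closed for }r^{01}}\ \min\{c_M(e):M\in F,\ e\notin S\},\qquad \min\emptyset=\infty .$$

**Corollary 2.** *Every market satisfies $\Gamma\ge\max\{\Delta,\Delta_{\rm pres}\}$ and*

$$\Gamma^{-2}\le C_2^{01}(\nu)\le2K\,\Gamma^{-2},\qquad\quad C_p^\Sigma(\nu)\le2\Psi(\Gamma).$$

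## 6 CONCLUSION

The cost of learning a tied market is the cost of verifying every matching needed to keep its ties under observation. Program (1) prices this exactly, and closed families decide when it can be done.

The results assume a centralized learner, Gaussian noise, interior means and a known horizon. The planning step enumerates profiles, and we make no claim of computational efficiency. The constant $A$ is exponential in $N$, and the lower-order terms depend on $\Delta_{\min}$.

## A CLOSED FAMILIES

*Proof of Proposition 1.* Suppose the members of $F$ are stable for $\sigma_0$ and their tight edges lie in $E(F)$. If $e$ blocks $M\in F$ in a refinement $\sigma$, then $e$ is tight for $M$ in $\sigma_0$. Since $e$ does not block in $\sigma_0$, one endpoint is indifferent there between $e$ and its edge in $M$. Thus $\sigma$ breaks a tie inside $E(F)$, which shows that $F$ is closed.

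Conversely, the members of a closed family are stable, by taking $\sigma=\sigma_0$. Suppose $e\notin E(F)$ is tight for $M\in F$. Slightly raising both means of $e$ gives a refinement in which $e$ blocks $M$. It breaks only ties containing $e$, so $F$ is not closed. □

*Proof of Proposition 2.* We use one construction in two versions. Let $\mathcal T_0$ be the set of all tie-breakings of $\sigma_0$. Given $\mathcal T_k$, put

$$E_k=\bigcup_{\tau\in\mathcal T_k}\mathrm{DA}(\tau).$$

Let $\mathcal T_{k+1}$ consist of those $\tau\in\mathcal T_k$ that place the edges of $E_k$ last (version 1) or first (version 2) within every indifference class of $\sigma_0$. Then $E_0\supseteq E_1\supseteq\cdots$.

Let $\Phi_k$ move the edges of $E_k$ to the end (version 1) or front (version 2) of every class, keeping the order within each of the two groups. Because the sets $E_j$ are nested, $\Phi_k$ maps $\mathcal T_k$ into $\mathcal T_{k+1}$. So every $\mathcal T_k$ is nonempty. Choose $k$ with $E_{k+1}=E_k$, and let

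$$F=\{\mathrm{DA}(\tau):\tau\in\mathcal T_{k+1}\},\qquad\text{so that}\qquad E(F)=E_k .$$

*Version 1: stability.* Each member $M=\mathrm{DA}(\tau)$, with $\tau\in\mathcal T_{k+1}$, is stable for $\sigma_0$. If $e\notin E_k$ were tight for $M$, both endpoints would strictly prefer $e$ under $\tau$. This contradicts the stability of $\mathrm{DA}(\tau)$. By Proposition 1, $F$ is closed for $r^{01}$. Stable matchings have $r^\Sigma=0$, so $F$ is also closed for $r^\Sigma$.

*Version 2: player-optimality.* Let $\sigma$ refine $\sigma_0$ and break no tie inside $E_k$. Let $M=\mathrm{DA}(\tau)$ with $\tau\in\mathcal T_{k+1}$. Break the ties of $\sigma$ as $\tau$ does, obtaining $\tau_0\in\mathcal T_0$. Then $\tau_0$ and $\tau$ agree on $E_k$. For $0\le j\le k$, put $\tau_{j+1}=\Phi_j\tau_j\in\mathcal T_{j+1}$.

The matching $\mathrm{DA}(\tau_j)$ lies in $E_j$. Every comparison won by an edge of $E_j$ under $\tau_j$ is still won under $\tau_{j+1}$. Hence $\mathrm{DA}(\tau_j)$ is stable for $\tau_{j+1}$, and every player weakly prefers $\mathrm{DA}(\tau_{j+1})$ to it under $\tau_{j+1}$. Both matchings lie in $E_j$, where $\tau_{j+1}$ agrees with $\tau_0$. So this preference also holds under $\tau_0$.

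Next, $\tau_{k+1}$ and $\tau$ agree on every comparison involving an edge of $E_k$. Therefore $\mathrm{DA}(\tau_{k+1})\subseteq E_k$ is stable for $\tau$. Every player weakly prefers $M$ to it under $\tau$, and hence under $\tau_0$.

Chaining these comparisons, every player weakly prefers $M$ to $\mathrm{DA}(\tau_0)$ under $\tau_0$, and thus under $\sigma$. Since $\tau_0$ is a tie-breaking of $\sigma$, we have $M\in Z(\sigma)$ for $r^{\rm po}$. □

## B PROOF OF THE LOWER BOUND

*Step 1: a limiting plan.* Fix $\nu$. Let $n_M$ and $n_e$ count the plays of $M$ and $e$. Put

$$G_M=\frac{\log\max\{1,n_M\}}{\ell},\qquad H_M=\frac{n_M}{\ell}.$$

The vector $(G,H)$ lies in the compact space $[0,1]^{\mathcal M}\times[0,\infty]^{\mathcal M}$. Pass to a sequence of horizons along which $\mathbb E_\nu R_T/\ell$ tends to its limit inferior and $(G,H)$ converges in law.

We will show that every point $(\gamma,\eta)$ in the support of the limit law is a feasible plan. This suffices, for two reasons.

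First, $R_T/\ell=\sum_MH_M\,r(M,\nu)$ is a nonnegative lower semicontinuous function of $H$. The portmanteau theorem then gives $\liminf\mathbb E_\nu R_T/\ell\ge C_p(\nu)$.

Second, $F=\{M:\gamma_M>0\}$ is closed for $\sigma(\nu)$. A refinement that breaks no tie inside $E(F)$ has $I=\theta=0$, so (1) gives $\alpha=0$.

Fix a support point and $\varepsilon>0$, and define

$$\mathcal A_T=\big\{|G_M-\gamma_M|<\varepsilon\text{ for all }M,\ \text{ and }H_M<\eta_M+\varepsilon\text{ whenever }\eta_M<\infty\big\}.$$

These conditions describe an open neighborhood of $(\gamma,\eta)$, so $\liminf\mathbb P_\nu(\mathcal A_T)>0$. This holds for every $\varepsilon$. Since some $n_M\ge T/|\mathcal M|$, it forces $\max_M\gamma_M=1$. It also forces $\eta_M=\infty$ whenever $\gamma_M>0$.

*Step 2: the alternative.* Fix a profile $\sigma$ and abbreviate its three quantities by $\alpha,\theta,I$. We may assume $\alpha>0$, $I<\infty$ and $\varepsilon<\alpha$. Let $\bar\lambda\in\overline\Theta_\sigma$ attain $I$. It equals $\nu$ on every edge with $\eta(e)=\infty$. In particular, it equals $\nu$ on

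$$E^+=\{e:\gamma(e)>\theta\}.$$

The profiles $\sigma$ and $\sigma(\nu)$ agree on $E^+$. Ties of $\nu$ inside $E^+$ are unbroken, by the definition of $\theta$. Strict comparisons of $\nu$ inside $E^+$ hold for $\bar\lambda$, and hence for $\sigma$.

There is therefore a market $\lambda'\in\Theta_\sigma$ equal to $\nu$ on $E^+$. To construct it, give the indifference classes of $\sigma$ that meet $E^+$ their values under $\nu$. Then insert the remaining classes in the required order within $(0,1)$. Define

$$\lambda_T=(1-\delta_T)\bar\lambda+\delta_T\lambda',\qquad \delta_T=T^{-\theta/2-\varepsilon}.$$

Then $\lambda_T\in\Theta_\sigma$ and $\Delta_{\min}(\lambda_T)\ge\delta_T\Delta_{\min}(\lambda')$.

*Step 3: information.* Put $V=\frac12\sum_en_e\|\lambda_T(e)-\nu(e)\|^2$. On $\mathcal A_T$ there are three kinds of edges.

- Edges of $E^+$ contribute zero.
- Other edges with $\eta(e)=\infty$ have $n_e\le|\mathcal M|T^{\theta+\varepsilon}$ and squared displacement at most $2T^{-\theta-2\varepsilon}$. They contribute $o(1)$.
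- Edges with $\eta(e)<\infty$ have $n_e\le(\eta(e)+|\mathcal M|\varepsilon)\ell$, and $\lambda_T(e)\to\bar\lambda(e)$.

Hence $V\le(I+O(\varepsilon))\ell$ on $\mathcal A_T$ for large $T$. Here and below, the constant in $O(\varepsilon)$ depends on neither $T$ nor $\varepsilon$.

*Step 4: change of measure.* The log-likelihood ratio is $\log(d\mathbb P_\nu/d\mathbb P_{\lambda_T})=V+X$. The term $X$ sums, over all observations, the noise times the corresponding coordinate of $\nu-\lambda_T$. The Gaussian exponential martingale gives $\mathbb E_\nu e^{\varepsilon X-\varepsilon^2V}=1$. By Markov's inequality,

$$\mathbb P_\nu(X>\varepsilon V+\varepsilon\ell)\le T^{-\varepsilon^2}.$$

Changing measure on the rest of $\mathcal A_T$ gives, for large $T$,

$$\mathbb P_{\lambda_T}(\mathcal A_T)\ge\big(\mathbb P_\nu(\mathcal A_T)-T^{-\varepsilon^2}\big)\,T^{-I-O(\varepsilon)} .$$

On $\mathcal A_T$, some matching outside $Z(\sigma)$ is played at least $T^{\alpha-\varepsilon}$ times. Combining this with regularity at $\lambda_T$,

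$$T^{\alpha-I-O(\varepsilon)}\le\mathbb E_{\lambda_T}L_T\le T^{p\theta/2+p\varepsilon+o(1)} .$$

Compare exponents as $T\to\infty$, and then let $\varepsilon\to0$. This gives (1) and proves Theorem 1. □

## C PROOF OF THE UPPER BOUND

### C.1 Clustering and the fallback

**Lemma 1 (Clustering).** *If $\|x-\nu\|_\infty\le s$, then $\sigma(\nu)$ refines $\mathrm{Cl}(x,2s)$. The two are equal if $4s<\Delta_{\min}(\nu)$.*

*Proof.* Entries in different blocks differ by more than $2s$, so their true means are strictly ordered in the same way. If $4s<\Delta_{\min}$, entries with different true means are correctly ordered and more than $2s$ apart. The cuts then fall exactly between the true indifference classes. □

Let $\mathcal G$ be the event that, in every audit or fallback epoch $n$, all empirical means are within $\rho(n)$ of the truth. There are at most $4NKT$ such means. Given the past, each violates its bound with probability at most $2T^{-3}$. Thus $\mathbb P(\mathcal G^c)\le8NK/T^2$, also conditionally on the pilot. The event $\mathcal G^c$ contributes at most $8NK/T$ to the expected number of lossy rounds.

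Let $T\ge3$, and let $n^*$ be the least power of two with $4\rho(n^*)<\Delta_{\min}(\nu)$. Then

$$1<n^*\le192\,\ell/\Delta_{\min}^2 .$$

On $\mathcal G$, a tie test passes if $\sigma(\nu)$ breaks none of the tested ties. It fails if $\sigma(\nu)$ breaks one of them and $n\ge n^*$.

**Lemma 2 (Fallback).** *On $\mathcal G$, the fallback has at most $4NKn^*$ lossy rounds.*

*Proof.* Call a guess *safe* if $\sigma(\nu)$ breaks none of its ties between edges of its closed family. By Lemma 1, $\sigma(\nu)$ refines every guess. A safe guess therefore causes no loss and is never discarded.

From epoch $n^*$ onward, an unsafe guess is discarded in one epoch, and every new guess equals $\sigma(\nu)$. So no loss occurs after epoch $2n^*$. Epoch $n$ lasts at most $NKn$ rounds, and summing proves the claim. □

### C.2 The uniform bound

Choose $T_0\ge3$ so that $T\ge T_0$ implies

$$\sqrt{8Nw}\le u/2,\qquad u\sqrt\ell\ge4\sqrt{2NK}.$$

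Smaller horizons are absorbed into $A$. Condition on an arbitrary pilot outcome for which a plan is chosen. Let $\alpha,\theta,I,d$ be computed at the base market $\hat\nu$, for the true profile $\sigma(\nu)$.

Verification samples edge $e$ at least $\eta(e)\ell$ times. Hence $\sqrt\ell\,\|x-\nu\|_\eta$ is at most the norm of a standard Gaussian vector of dimension at most $2NK$. Gaussian concentration gives, for $t\ge0$,

$$\mathbb P\big(\sqrt\ell\,\|x-\nu\|_\eta\ge\sqrt{2NK}+t\big)\le e^{-t^2/2}. \tag{5}$$

Suppose $d>0$ and verification passes. Then by (2),

$$\|x-\nu\|_\eta\ge\|\nu-\hat\nu\|_\eta-u\ge\sqrt{2I}-u\ge\sqrt{2d}+u .$$

By (5), verification passes with probability at most $T^{-d}$. This bound is trivial when $d\le0$.

*Case $T^\theta\ge n^*$.* Here $\theta>0$, and both edges of a broken tie are scheduled in audit epoch $n^*$. On $\mathcal G$ the audit ends by that epoch, after at most $2|\mathcal M|n^*$ rounds.

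*Case $T^\theta<n^*$.* The audit plays each $M$ at most $2T^{\gamma_M}$ times. Its expected number of lossy rounds is therefore at most

$$2|\mathcal M|\,T^{\alpha}\,T^{-d}=2|\mathcal M|\,T^{p\theta/2}\le2|\mathcal M|(n^*)^{p/2}.$$

The pilot lasts $Km$ rounds, and verification lasts at most $\ell/w+|\mathcal M|$ rounds. Adding Lemma 2 and the contribution of $\mathcal G^c$ gives

$$\mathbb E_\nu[L_T\mid\text{pilot}]\le A(\ell/\Delta_{\min})^p. \tag{6}$$

If no plan is chosen, (6) follows from Lemma 2 directly. This proves the first claim of Theorem 3, so PVA is $p$-regular.

### C.3 The leading constant

Fix $\nu$ and $\varepsilon>0$.

*A finite plan with slack.* Take a feasible plan of cost less than $C_p(\nu)+\varepsilon$. Multiply $\eta$ by a factor slightly above one, keeping this cost bound. Now $I(\sigma)>d(\sigma)$ whenever $d(\sigma)>0$.

Next replace each $\eta_M$ by $\min\{\eta_M,B\}$. As $B\to\infty$, the continuous functions minimized in the definition of $I(\sigma)$ increase to the original function. Since $\overline\Theta_\sigma$ is compact, their minima converge to the original minimum. There are finitely many profiles, so for large $B$ all the strict inequalities survive. Call the resulting finite plan $P^\circ$.

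*The pilot.* Let $\mathcal P$ be the event that all pilot means are within $w$ of the truth. Then

$$\mathbb P(\mathcal P^c)\le4NKe^{-mw^2/2}\le4NKe^{-\ell^{1/4}/8}.$$

By (6), $\mathcal P^c$ contributes $o(1)$ to the regret. On $\mathcal P$ we have $\|y-\nu\|_\infty\le2w$. For large $T$, Lemma 1 then gives $\hat\sigma=\sigma(\nu)$ and $\|\hat\nu-\nu\|_\infty\le2w$. We work on $\mathcal P$ from now on.

*Verification cost.* For a fixed finite plan, $\sqrt{2I(\sigma)}$ is a seminorm distance from the base market to a set, so it is continuous in the base market. The quantity $d(\sigma)$ depends only on the base profile. Hence $P^\circ$ is admissible at $\hat\nu$ for large $T$.

By continuity of $r$ on $\Theta_{\sigma(\nu)}$, the chosen plan has cost at most $C_p(\nu)+\varepsilon+o(1)$ at $\hat\nu$. The losses at $\nu$ and $\hat\nu$ have the same zero set, so $r(M,\nu)\le(1+o(1))\,r(M,\hat\nu)$ for all $M$. Verification thus has regret at most $(C_p(\nu)+\varepsilon+o(1))\ell$.

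*Remaining costs.* We have $\|\hat\nu-\nu\|_\eta^2\le8w^2\cdot N/w\le u^2/4$. By (5), verification fails with probability at most $e^{-u^2\ell/32}$. With Lemma 2, such failures contribute $o(1)$.

Finally, $I(\hat\sigma)=\theta(\hat\sigma)=0$, so (2) forces $\alpha(\hat\sigma)=0$. The audit therefore causes no loss, and on $\mathcal G$ it is never interrupted. The pilot costs $O(\sqrt\ell)$.

Thus $\limsup\mathbb E_\nu R_T/\ell\le C_p(\nu)+\varepsilon$ for every $\varepsilon>0$. Theorem 1 supplies the matching limit inferior, which completes the proof of Theorem 3. □

## D PROOF OF THE CLOSED FORM

*Proof of Theorem 4.* Consider a feasible plan. Constraint (1) at $\sigma(\nu)$ shows that $\gamma$ is supported on stable matchings. Let $\gamma_M>0$.

If $e$ is tight for $M$, slightly raise both means of $e$. The new profile is a refinement, so $I=0$. It has $\alpha\ge\gamma_M$. Every broken tie contains $e$, so $\theta\le\gamma(e)$. Thus (1) gives (4).

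If $e\notin S$, then $\gamma(e)=0$. By (4), $e$ is not tight for $M$, so $D_M(e)>0$. Raise each mean $\nu_v(e)$ to slightly above $\max\{\nu_v(e),\nu_v(M)\}$. Now $\alpha\ge\gamma_M$ and $\theta=0$. Letting the excess tend to zero in (1) gives $\eta(e)D_M(e)\ge\gamma_M$. Therefore

$$\eta(e)\ge q_e:=\max_{M:\gamma_M>0}\frac{\gamma_M}{D_M(e)}\qquad\text{for all }e\notin S. \tag{7}$$

Conversely, suppose $\gamma$ is as in the theorem and (7) holds. Set $\eta_M=\infty$ on stable matchings, which costs nothing. Let $\alpha(\sigma)=\gamma_M>0$, and let $e$ block $M$ in $\sigma$.

If $e$ is tight for $M$ at $\nu$, then $\sigma$ breaks a tie between $e$ and an edge of $M$. So $\theta(\sigma)\ge\min\{\gamma(e),\gamma_M\}\ge\frac2p\gamma_M$, and (1) holds.

Otherwise we may assume $I(\sigma)<\infty$. Its minimizer $\lambda$ equals $\nu$ on $S$, so $\lambda_v(e)\ge\lambda_v(M)=\nu_v(M)$ at both endpoints of $e$. Hence $\frac12\|\lambda(e)-\nu(e)\|^2\ge D_M(e)>0$. It follows that $e\notin S$ and $I(\sigma)\ge\eta(e)D_M(e)\ge\gamma_M$. Again (1) holds.

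It remains to meet (7) at least cost. Put $q_e=0$ on $S$, and let $q^*=\max_v\sum_{e\ni v}q_e$. A matching containing an edge outside $S$ has loss one, and it has at most one edge at each $v$. So the cost is at least $q^*$.

If $q^*>0$, the vector $q/q^*$ lies in the bipartite matching polytope. It is therefore a convex combination of partial matchings. Extending these to injections meets (7) with total weight $q^*$. This proves (3). □

*Proof of Corollary 2.* For $p=2$, constraint (4) makes $\{M:\gamma_M=1\}$ closed. Replacing $\gamma$ by the indicator of this family does not increase (3). Conversely, the indicator of any closed family satisfies (4). The bounds on $C_2^{01}$ now follow from $c_M^2/2\le D_M\le c_M^2$, since each participant has at most $K$ edges.

*The aggregate bound.* A plan feasible for $r^{01}$ is feasible for $r^\Sigma$. Let $F$ attain $\Gamma$, put $\gamma=\mathbf 1_F$, and fix $W\in F$. Stable matchings receive infinite weight at no cost. Give weight $2/\Gamma^2$ to each of the $N$ cyclic matchings on the arms of $W$. These cost at most $2N^2/\Gamma^2$.

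For each remaining edge $e=(i,a)\notin S$, put $s=(\beta_i-\nu_i(e))_+$. Then $c_M(e)\ge\max\{\Gamma,s\}$ for all $M\in F$. Give weight $2/\max\{\Gamma,s\}^2$ to the matching obtained from $W$ by moving $i$ to $a$. Its loss is $s$, so it costs at most $2/\Gamma$. This meets (7) at total cost at most $2\Psi(\Gamma)$.

*Comparison of margins.* If $\Delta>0$, then by definition some stable $M$ has $c_M(e)\ge\Delta$ for all $e\notin M$. So $\{M\}$ is closed and $\Gamma\ge\Delta$.

By the definition of $\Delta_{\rm pres}$, every unstable matching has a blocking edge on which each matched endpoint gains at least $\Delta_{\rm pres}$. Fix $0<h<\Delta_{\rm pres}$, and add $h$ to both means of every edge outside $S$. Only the resulting profile matters, so values above one are harmless. Every unstable matching remains unstable.

By Proposition 2, the new profile has a closed family $F$ for $r^{01}$. Its members are stable at $\nu$, so they lie in $S$. Since no raised edge blocks them, $c_M(e)\ge h$ for $M\in F$ and $e\notin S$. Their tight edges at $\nu$ therefore lie in $S$, remain tight after the change, and belong to $E(F)$. Thus $F$ is closed at $\nu$ and $\Gamma\ge h$. Let $h\uparrow\Delta_{\rm pres}$. □

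## E THE SIX-PLAYER MARKET

The market $\nu_{h,\zeta}$ has the following means. Every mean not listed equals $0.2$.

| Player | Means | Arm | Means |
|---|---|---|---|
| 1 | $a_3$: 0.8, $a_1$: 0.6 | $a_1$ | 1: 0.8, 2: 0.6, 6: $0.6-h$ |
| 2 | $a_1$: 0.8, $a_2$: 0.6, $a_3$: 0.6 | $a_2$ | 2: 0.8, 3: 0.6 |
| 3 | $a_2$: 0.8, $a_4$: 0.6, $a_5$: $0.6-\zeta$ | $a_3$ | 2: 0.8, 4: 0.6, 1: 0.4 |
| 4 | $a_4$: 0.8, $a_3$: 0.6 | $a_4$ | 3: 0.8, 4: 0.6 |
| 5 | $a_5$: 0.6 | $a_5$ | 3: 0.8, 5: 0.6 |
| 6 | $a_1$: 0.8, $a_6$: 0.6 | $a_6$ | 6: 0.6 |

### E.1 Structure

Exactly three matchings use only listed edges. Giving the arms of players $1,\dots,6$ in order, they are

$$W_0=(a_1,a_3,a_2,a_4,a_5,a_6),\quad W_1=(a_1,a_2,a_4,a_3,a_5,a_6),\quad W_2=(a_3,a_1,a_2,a_4,a_5,a_6).$$

The table shows that all three are stable. All their certificates are at least $0.2$, except for

$$c_{W_0}(2,a_2)=c_{W_1}(2,a_3)=0,\qquad c_{W_1}(3,a_5)=\zeta,\qquad c_{W_2}(6,a_1)=h. \tag{8}$$

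No stable matching gives a player an unlisted arm:

- Players $1,2,3,6$ are the unique first choices of $a_1,a_2,a_4,a_6$, respectively, and would block with those arms.
- If player 4 has an unlisted arm, stability forces $(3,a_4)$ and $(2,a_3)$. Then $(3,a_2)$ blocks.
- If player 5 has an unlisted arm, stability successively forces $(3,a_5)$, $(2,a_2)$, $(1,a_1)$ and $(4,a_3)$. Then $(4,a_4)$ blocks.

Hence $\beta_i=0.6$ for all $i$. For both losses the zero set is $\{W_0,W_1,W_2\}$, and every other matching has loss at least $0.4$.

### E.2 Proof of Theorem 2, part 1

Consider a feasible plan of finite cost $J$. By (1) at the true profile, $\gamma$ is supported on $\{W_0,W_1,W_2\}$. Every edge outside $S$ has $\gamma(e)=0$ and $\eta(e)\le2.5J$. We use three alternatives.

*First alternative.* Raise player 3's mean for $a_5$ slightly above $0.6$. The new profile refines that of $\nu_{h,0}$, so its stable matchings are among $W_0,W_1,W_2$. The edge $(3,a_5)$ blocks $W_1$, and the other two matchings give $a_2$ to player 3. Thus $W_1$ is lossy for both losses. Here $\theta=0$ and $I\le\eta(3,a_5)\zeta^2/2$, so

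$$\gamma_{W_1}\le1.25\,J\zeta^2 .$$

*Second alternative.* In addition, raise player 2's mean for $a_2$ and arm $a_1$'s mean for player 6 slightly above $0.6$. We claim that every stable matching now contains $(6,a_1)$.

Otherwise it contains $(1,a_1)$, and hence $(2,a_3)$ or $(4,a_3)$. In the first case $(2,a_2)$ blocks. In the second, stability forces $(3,a_4)$, and then $(3,a_5)$ blocks. This proves the claim.

So $W_0,W_1,W_2$ are all lossy for both losses, and $\alpha=1$. The only broken tie inside $S$ contains $(2,a_2)$, so $\theta\le\gamma_{W_1}$. Constraint (1) gives

$$1\le\tfrac p2\gamma_{W_1}+1.25\,J(\zeta^2+h^2)\le1.25\,J\,(h^2+p\zeta^2).$$

*Third alternative.* Starting from $\nu_{h,\zeta}$, raise both means of $(5,a_6)$ to $0.9$. This pair is then in every stable matching. So $\alpha=1$, $\theta=0$ and $I\le0.49\cdot2.5J$, which gives $J\ge0.8$.

Together, these inequalities prove the lower bound.

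For the upper bound, apply Theorem 4 with (8). Taking $\gamma$ to be the indicator of $W_2$ gives $O(h^{-2})$. If $\zeta>0$, taking $\gamma_{W_0}=1$, $\gamma_{W_1}=2/p$ and $\gamma_{W_2}=0$ gives $O(1+1/(p\zeta^2))$. The smaller of these bounds has the claimed order. Finally, $C_p^\Sigma\le6\,C_p^{01}$. □

### E.3 Proof of Theorem 2, part 2

Write $\nu^\circ=\nu_{h,\zeta}$, and consider the following policy.

1. Sample every edge $\lceil400\ell\rceil$ times.
2. Play $W_0$ and $W_1$ each $\lceil\ell^2\rceil$ times.
3. Play $W_0$ until the horizon.

After each of the first two stages, switch to the fallback for $r^{01}$ if some empirical mean of that stage differs from $\nu^\circ$ by more than $\ell^{-1/4}$.

Under $\nu^\circ$, the switch has probability $e^{-\Omega(\sqrt\ell)}$. The expected number of unstable rounds is at most $2400\ell+o(\ell)$, and the aggregate regret is at most six times as large.

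Now fix $\nu\ne\nu^\circ$. Stage 1 and the fallback have $O_\nu(\ell)$ expected unstable rounds. Stage 2 is reached with probability $T^{-\Omega_\nu(1)}$, so it contributes $o(1)$. Stage 3 matters only if some edge blocks $W_0$ under $\nu$, and there are two cases.

If $\nu$ differs from $\nu^\circ$ on $W_0\cup W_1$, the second check passes with probability $e^{-\Omega_\nu(\ell^2)}=o(1/T)$.

Otherwise the blocking edge is not $(2,a_2)$. By (8), one of its means exceeds its value under $\nu^\circ$ by more than $0.2$. For large $T$, the first check then passes with probability at most $e^{-400\ell(0.1)^2/2}=T^{-2}$.

In both cases stage 3 contributes $o(1)$. □
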